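\documentclass{ifacconf}

\usepackage{amsmath,mathtools,amssymb}
\usepackage{natbib}

\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Local Stability of Real-Time Methods for Equality Constrained NMPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of a theorem of Zanelli, Tran-Dinh and Diehl: equality constrained nonlinear model predictive control with one optimizer iteration per sample is locally asymptotically stable when the sampling time is short enough. The hypotheses are theirs, namely a smooth and regular parametric program, a value function with quadratic bounds and a decrease that is robust to second order, a Q-linearly convergent optimizer and a linear bound on the motion of the state. Two estimates show that a weighted maximum of the square root of the optimal cost and the numerical error contracts at every step. Invariance and local exponential stability follow together, without a comparison system and under one explicit bound on the sampling time.
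\end{abstract}

\end{frontmatter}

\section{Introduction}
In nonlinear model predictive control (NMPC), the input applied to a plant is read off the solution of a nonlinear program that has the plant's state as a parameter. Fast sampling leaves no time to solve this program accurately. Real-time methods, such as the real-time iteration of \cite{Diehl2002}, therefore perform one iteration per sample, starting from the previous iterate. The iterate then becomes part of the state of the closed loop, and stability has to be proved for plant and optimizer together.

Attractivity of the real-time iteration was shown in \citep{Diehl2005,Diehl2007}, and \cite{Liao2020} obtained stability for sufficiently many iterations per sample. The theorem studied here is due to \cite{Zanelli2019}: under the assumptions recalled below, one iteration of any Q-linearly convergent method gives local asymptotic stability if the sampling time is sufficiently short. Their proof derives coupled inequalities for the optimal cost $V$ and the numerical error $E$, constructs an invariant set, bounds $(\sqrt{V},E)$ by an auxiliary linear system, expands the eigenvalues of that system and transfers its stability back to the closed loop.

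Later proofs, which also address other settings, combine the two subsystems through a matrix or a sum. In the closest one, \cite{Zanelli2021} allow inequality constraints and assume that a root of $V$ is Lipschitz. They keep the invariance lemma and the auxiliary system, and replace the eigenvalue expansion by a linear Lyapunov function for positive systems. \cite{Chen2025} use contraction theory and assume that the ideal closed loop is contracting. \cite{DiGregorio2026} treat reduced-order models by timescale separation, with a weighted sum of Lyapunov functions that have Lipschitz gradients.

Here the theorem of \cite{Zanelli2019} is proved directly from its hypotheses by showing that, for a small constant $b>0$,
\begin{equation*}
    W=\max\{\sqrt{V},\,E/b\}
\end{equation*}
contracts near the origin. The difficulty in the problem is that the cost obeys an inequality in $(V,E^2)$, whereas the error obeys one in $(\sqrt{V},E)$. Before the two can be added or placed in a matrix, one must be converted to the variables of the other. With a maximum, each is used as it stands, and no cross terms arise. The same two estimates keep the trajectory in the region where the assumptions hold. The argument thus needs no separate invariance lemma, comparison system, eigenvalue computation or small-gain theorem. The only result quoted is the inverse function theorem.

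The ingredients are known. Weighted maxima are standard Lyapunov functions in small-gain theory \citep{Jiang1996,Dashkovskiy2010} and for monotone systems (see, e.g., \citealp{Coogan2016}). The bounds on cost and error are those of \cite{Diehl2007} and \cite{Zanelli2019}, and the latter use them to show that one box in the $(V,E)$-plane is invariant. The contribution is the observation that this computation, made with a strict margin on boxes of every small size, is already the entire stability proof.

\subsection{Notation}
The symbol $\norm{\cdot}$ stands for the Euclidean norm and the matrix norm it induces, $(x,y)$ for two stacked column vectors, and $\nabla g$ for the transposed Jacobian of $g$. A subscript $+$ marks the value of a quantity at the next sampling instant.

\section{System and Optimizer Dynamics in Isolation}
The setting and all assumptions are taken from \citep{Zanelli2019}. For a state $x\in\mathbb{R}^{n_x}$, the discretized optimal control problem is
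\begin{equation}\label{eq:nlp}
    \min_{y}\; f(y)\quad\text{s.t.}\quad g(y)+Bx=0,
\end{equation}
with $f\colon\mathbb{R}^n\to\mathbb{R}$, $g\colon\mathbb{R}^n\to\mathbb{R}^{n_g}$ and a constant matrix $B$.
\begin{assum}[Smoothness]\label{as:smooth}
    Both $f$ and $g$ are of class $C^2$.
\end{assum}
Put $V(x):=f(\bar y(x))$ if \eqref{eq:nlp} has a minimizer $\bar y(x)$, and $V(x):=+\infty$ otherwise. The analysis takes place on a level set
\begin{equation*}
    X:=\{x: V(x)\le\bar V\},\qquad \bar V>0,
\end{equation*}
understood to be a neighborhood of the origin. The ideal feedback $\bar u(x)$ is a fixed projection of $\bar y(x)$.

\subsection{System Dynamics}
\begin{defn}[System Dynamics]
    For a sampling time $T>0$, let $\psi(T;x,u)$ be the state of the plant $\dot s=\phi(s,u)$ at time $T$, when $s(0)=x$ and the input $u$ is held constant.
\end{defn}
\begin{assum}[Lyapunov Stability]\label{as:lyap}
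    There are constants $a_1,a_2,a_3,T_0>0$ such that, for $x\in X$ and $T\le T_0$,
    \begin{gather}
        a_1\norm{x}^2\le V(x)\le a_2\norm{x}^2,\label{eq:bounds}\\
        V(\psi(T;x,\bar u(x)))\le V(x)-Ta_3\norm{x}^2.\nonumber
    \end{gather}
\end{assum}
\begin{assum}[Second Order Growth]\label{as:growth}
    There are $\mu,r>0$ such that, for $x\in X$, $T\le T_0$ and $\norm{u-\bar u(x)}\le r$,
    \begin{equation*}
        V(\psi(T;x,u))\le V(x)-Ta_3\norm{x}^2+T\mu\norm{u-\bar u(x)}^2.
    \end{equation*}
\end{assum}
\cite{Zanelli2019} write the last term as $T\cdot O(\norm{u-\bar u(x)}^2)$ and use it in the form above, on a possibly smaller level set. Every assumption in this paper persists when $\bar V$ or $r$ is decreased, and by \eqref{eq:bounds} the set $X$ remains a neighborhood of the origin. We may therefore use one level $\bar V$ and one radius $r$ throughout.

With $\bar a:=a_3/a_2$, Assumption \ref{as:growth} and \eqref{eq:bounds} give
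\begin{equation}\label{eq:cost}
    V(\psi(T;x,u))\le(1-T\bar a)V(x)+T\mu\norm{u-\bar u(x)}^2.
\end{equation}
Since $V\ge0$, taking $x\ne0$ and $u=\bar u(x)$ shows that $1-T\bar a\ge0$ for all $T\le T_0$.

\subsection{Optimizer Dynamics}
In the primal-dual variable $z=(y,\lambda)$, the first-order conditions for \eqref{eq:nlp} are
\begin{equation}\label{eq:kkt}
    F(z):=\big(\nabla f(y)+\nabla g(y)\lambda,\;g(y)\big)=(0,-Bx).
\end{equation}
\begin{assum}[Regularity]\label{as:reg}
    For each $x\in X$, equation \eqref{eq:kkt} has exactly one solution $\bar z(x)=(\bar y(x),\bar\lambda(x))$, and this solution satisfies the second order sufficient conditions. Furthermore, $\bar z(0)=0$.
\end{assum}
The next fact is standard. Its proof is included for completeness.
\begin{prop}\label{prop:lip}
    Let Assumptions \ref{as:smooth}, \ref{as:lyap} and \ref{as:reg} hold. After decreasing $\bar V$ if necessary, there is $\sigma>0$ such that
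    \begin{equation}\label{eq:lip}
        \norm{\bar z(x')-\bar z(x)}\le\sigma\norm{x'-x}\quad\text{for all }x,x'\in X.
    \end{equation}
\end{prop}
\begin{pf}
    Let $H:=\nabla^2f(0)$ and $G:=\nabla g(0)$. A vector $(p,q)$ in the kernel of the Jacobian of $F$ at $0$ satisfies $Hp+Gq=0$ and $G^\top p=0$. Then $p^\top Hp=0$, so $p=0$ by the second order conditions. Hence $Gq=0$, so $(0,q)$ solves \eqref{eq:kkt} for $x=0$, and $q=0$ by uniqueness. By the inverse function theorem, $F$ has a Lipschitz local inverse on a ball around $0$. By \eqref{eq:bounds}, for small $\bar V$ this ball contains $(0,-Bx)$ for all $x\in X$. Uniqueness then gives $\bar z(x)=F^{-1}(0,-Bx)$. \qed
\end{pf}
From now on, $\bar V$ and $\sigma$ are fixed so that \eqref{eq:lip} holds.
\begin{defn}[Optimizer Dynamics]
    Let $\varphi(x,z)$ be the result of one iteration of the optimizer on problem \eqref{eq:nlp}, started at $z$. The input contained in $z$ is $Mz$, where $M$ is a constant matrix with $\norm{M}=1$ and $M\bar z(x)=\bar u(x)$.
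\end{defn}
\begin{assum}[Contraction]\label{as:contr}
    There is $\hat\kappa\in(0,1)$ such that, for $x\in X$ and $\norm{z-\bar z(x)}\le r$,
    \begin{equation}\label{eq:contr}
        \norm{\varphi(x,z)-\bar z(x)}\le\hat\kappa\norm{z-\bar z(x)}.
    \end{equation}
\end{assum}

\section{Coupled System-Optimizer Dynamics}
We now close the loop. The plant receives the input contained in the current iterate, and the optimizer takes one step on the problem posed at the resulting state.
\begin{defn}[System-Optimizer Dynamics]
    The closed loop is
    \begin{equation}\label{eq:loop}
        x_+=\psi(T;x,Mz),\qquad z_+=\varphi(x_+,z).
    \end{equation}
    Its state in error coordinates is $\xi:=(x,z-\bar z(x))$. We abbreviate $V:=V(x)$ and $E:=\norm{z-\bar z(x)}$.
\end{defn}
\begin{assum}[State Motion]\label{as:motion}
    There are $L_x,L_u>0$ such that, for $x\in X$, $E\le r$ and $T\le T_0$,
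    \begin{equation}\label{eq:motion}
        \norm{x_+-x}\le T\,(L_x\norm{x}+L_u\norm{Mz}).
    \end{equation}
\end{assum}
Assumptions \ref{as:smooth}, \ref{as:lyap}, \ref{as:growth}, \ref{as:reg}, \ref{as:contr} and \ref{as:motion} will be called the \emph{standing assumptions}.

\subsection{Joint Contraction of Cost and Error}
Fix any $b>0$ with $\mu b^2<\bar a$, and define, for $x\in X$,
\begin{gather*}
    W:=\max\{\sqrt V,\,E/b\},\\
    \Sigma:=\big\{(x,z): x\in X,\ W\le\min\{\bar V^{1/2},\hat\kappa r/b\}\big\},\\
    L:=\frac{L_x+\sigma L_u}{\sqrt{a_1}}+L_ub,\qquad
    T_b:=\frac{(1-\hat\kappa)\,b}{\hat\kappa\sigma L}.
\end{gather*}
None of these depends on $T$.
\begin{lem}[Contraction of $W$]\label{lem:main}
    Let the standing assumptions hold, and let $0<T\le T_0$ and $T<T_b$, so that
    \begin{equation*}
        \rho:=\max\Big\{\sqrt{1-T(\bar a-\mu b^2)},\ \hat\kappa\Big(1+\frac{T\sigma L}{b}\Big)\Big\}<1.
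    \end{equation*}
    If $(x,z)\in\Sigma$, then $x_+\in X$ and $W_+\le\rho W$. In particular, $(x_+,z_+)\in\Sigma$.
\end{lem}
\begin{pf}
    We have $V\le W^2$ and $\norm{Mz-\bar u(x)}\le E\le bW\le r$. Hence \eqref{eq:cost} gives
    \begin{equation}\label{eq:one}
        V_+\le(1-T\bar a)W^2+T\mu b^2W^2\le\rho^2W^2,
    \end{equation}
    and so $x_+\in X$. Inserting $\norm{Mz}\le\sigma\norm{x}+bW$ and $\norm{x}\le W/\sqrt{a_1}$ into \eqref{eq:motion} gives $\norm{x_+-x}\le TLW$. By \eqref{eq:lip},
    \begin{equation}\label{eq:two}
        \norm{z-\bar z(x_+)}\le bW+\sigma TLW\le\rho bW/\hat\kappa\le r.
    \end{equation}
    Thus \eqref{eq:contr} applies at $(x_+,z)$ and yields $E_+\le\rho bW$. Together with \eqref{eq:one}, this says that $W_+\le\rho W$. \qed
\end{pf}

\section{Asymptotic Stability Result}
The main result of \cite{Zanelli2019} follows by iterating Lemma \ref{lem:main}.
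\begin{thm}[Closed-Loop Stability]\label{thm:main}
    Let the standing assumptions hold, and let $0<T\le T_0$ and $T<T_b$. There is a constant $c$, independent of $T$, such that every trajectory of \eqref{eq:loop} starting in $\Sigma$ stays in $\Sigma$ and satisfies
    \begin{equation*}
        \norm{\xi_k}\le c\,\rho^k\norm{\xi_0}\quad\text{for all }k\ge0.
    \end{equation*}
    The set $\Sigma$ is a neighborhood of the origin. The origin is therefore locally exponentially stable, and in particular locally asymptotically stable.
\end{thm}
\begin{pf}
    By Lemma \ref{lem:main}, the trajectory stays in $\Sigma$ and $W_k\le\rho^kW_0$. For $x\in X$, \eqref{eq:bounds} gives
    \begin{equation*}
        (a_1^{-1}+b^2)^{-1/2}\norm{\xi}\le W\le\max\{\sqrt{a_2},\,b^{-1}\}\norm{\xi}.
    \end{equation*}
    This proves the estimate, and shows that $\Sigma$ contains all points with sufficiently small $\norm{\xi}$. \qed
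\end{pf}
Since $\norm{\bar z(x)}\le\sigma\norm{x}$, the quantities $\norm{\xi}$ and $\norm{(x,z)}$ agree up to a factor $1+\sigma$. The conclusion thus holds in the coordinates $(x,z)$ as well.
\begin{rem}\label{rem:general}
    Problem \eqref{eq:nlp} and Assumptions \ref{as:smooth} and \ref{as:reg} entered only through \eqref{eq:lip} and $\bar z(0)=0$. Theorem \ref{thm:main} holds for any $V$ and $\bar z$ that have these two properties and satisfy the other four assumptions, with no reduction of $\bar V$. If $b\le\hat\kappa r\bar V^{-1/2}$, then $\Sigma$ contains every $x\in X$, paired with any iterate whose error is at most $b\bar V^{1/2}$.
\end{rem}

\cite{Zanelli2019} state closed-loop stability as a corollary of a theorem on the auxiliary linear system
\begin{equation}\label{eq:aux}
    \begin{aligned}
        \nu_+&=\sqrt{1-T\bar a}\;\nu+\sqrt{T\mu}\;\epsilon,\\
        \epsilon_+&=T\hat\gamma\,\nu+\kappa\,\epsilon,
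    \end{aligned}
\end{equation}
where $\kappa:=\hat\kappa(1+T\sigma L_u)$ and $\hat\gamma:=\hat\kappa\sigma(L_x+\sigma L_u)/\sqrt{a_1}$.\footnote{This is the value of $\hat\gamma$ that their derivation produces. Their printed definition has $L_u+\sigma L_x$ in place of $L_x+\sigma L_u$. The proof of Theorem \ref{thm:aux} works for any constant $\hat\gamma>0$.}
That theorem was not needed above, but a weighted maximum proves it too.
\begin{thm}[Auxiliary Dynamics]\label{thm:aux}
    Under the standing assumptions, the origin is asymptotically stable for \eqref{eq:aux} for all sufficiently small $T>0$.
\end{thm}
\begin{pf}
    With the norm $N:=\max\{|\nu|,T^{-2/3}|\epsilon|\}$,
    \begin{align*}
        |\nu_+|&\le\big(1-T\bar a/2+\sqrt\mu\,T^{7/6}\big)N,\\
        T^{-2/3}|\epsilon_+|&\le\big(\hat\gamma\,T^{1/3}+\kappa\big)N.
    \end{align*}
    Both factors are below $1$ for small $T$, because $T^{7/6}=o(T)$ and $\kappa\to\hat\kappa<1$. \qed
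\end{pf}
\begin{rem}\label{rem:range}
    No sampling time is lost by bypassing \eqref{eq:aux}. As $b$ increases to $b_*:=\sqrt{\bar a/\mu}$, the bound $T_b$ increases to
    \begin{equation*}
        T_*:=\frac{1-\hat\kappa}{\hat\kappa\sigma L_u+\hat\gamma/b_*},
    \end{equation*}
    so Theorem \ref{thm:main} covers every $T\le T_0$ with $T<T_*$. If instead $T_*\le T\le T_0$, then \eqref{eq:aux} maps $(1,b_*)$ to
    \begin{equation*}
        \big(\sqrt{1-T\bar a}+\sqrt{T\bar a},\ T\hat\gamma+\kappa b_*\big)\ge(1,b_*),
    \end{equation*}
    componentwise. The coefficients of \eqref{eq:aux} are nonnegative, so all later iterates obey the same lower bound, and \eqref{eq:aux} is not asymptotically stable.
\end{rem}

\section{Illustrative Example}
A scalar problem shows how the bound on $T$ compares with the true stability limit. Take the unstable plant $\dot x=x+u$ and minimize $x^2+(u+2x)^2$ over $z=u$. Then $V(x)=x^2$ and $\bar z(x)=-2x$, which places us in the situation of Remark \ref{rem:general} with $\sigma=2$. Let the optimizer be the gradient step
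\begin{equation*}
    \varphi(x,z)=z-(1-\hat\kappa)(z+2x),\qquad \tfrac12\le\hat\kappa<1,
\end{equation*}
which satisfies \eqref{eq:contr} with equality. With $h:=e^T-1$ and $\delta:=z+2x$, the closed loop is
\begin{equation}\label{eq:example}
    \begin{bmatrix}x_+\\ \delta_+\end{bmatrix}
    =\begin{bmatrix}1-h&\ \ h\\ -2\hat\kappa h&\ \ \hat\kappa(1+2h)\end{bmatrix}
    \begin{bmatrix}x\\ \delta\end{bmatrix}.
\end{equation}
For $T\le T_0:=0.1$ we have $T\le h\le1.1\,T$. Moreover, $x_+-x=h(x+z)$ and, by convexity, $x_+^2\le(1-h)x^2+h\delta^2$. We can therefore take $a_1=a_2=a_3=1$ and $\mu=L_x=L_u=1.1$. Writing $\tau:=(1-\hat\kappa)/\hat\kappa\le1$, we find
\begin{equation*}
    T_*=\frac{\tau}{2.2+6.6\sqrt{1.1}}>\frac{\tau}{10}.
\end{equation*}
Theorem \ref{thm:main} thus gives stability for $T\le\tau/10$. The matrix in \eqref{eq:example} has determinant $\hat\kappa e^T$, which exceeds $1$ for $T\ge\tau$, so the loop is then unstable. In this example, the bound is correct to within a factor of ten, uniformly in $\hat\kappa$.

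By contrast, asymptotic stability of \eqref{eq:aux} requires its characteristic polynomial to be positive at $1$, which gives
\begin{equation*}
    T^{3/2}\sqrt\mu\,\hat\gamma<(1-\sqrt{1-T})(1-\kappa)\le T(1-\hat\kappa).
\end{equation*}
Since $\hat\gamma=6.6\,\hat\kappa$, this forces $T<\tau^2/47$. For $\hat\kappa=0.99$, the direct argument certifies $T=10^{-3}$, while the auxiliary system certifies no sampling time above $2.2\cdot10^{-6}$.

\section{Conclusions and Outlook}
Under the assumptions of \cite{Zanelli2019} and for short sampling times, local exponential stability of the system-optimizer dynamics reduces to the two estimates \eqref{eq:one} and \eqref{eq:two}. The first dictates the weight $b$, and the second dictates the sampling time. They provide a rate and a region of attraction that does not shrink with $T$, and they cover every $T\le T_0$ for which the auxiliary system \eqref{eq:aux} is asymptotically stable. By Remark \ref{rem:general}, the proof also applies to problems with inequality constraints whenever the Lipschitz property and the remaining assumptions can be verified for them. That verification has not been addressed here.

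\end{document}
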